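\documentclass{article}

\usepackage[a4paper, left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amsmath, amssymb, mathtools, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Stagewise adaptive tests for multiple time-to-event outcomes in Markov models: optimal-order error bounds for any number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Danzer et al.\ showed that state-stratified log-rank statistics for several endpoints have asymptotically independent normal increments in a fixed finite Markov model with a fixed design. We restart the risk sets at each interim analysis and prove a conditional, non-asymptotic version of this theorem. Suppose that patients follow independent Markov processes on a countable state space, that both groups have the same transition intensities, and that the design of each stage is chosen at its start by any rule. Given all interim data, the studentised statistic for $d$ endpoints is then standard normal up to an error of $C_d/\sqrt{v}$ on all convex sets. Here $v$ is the smallest eigenvalue of the expected information of the stage. The constant depends on $d$ alone, and the order is optimal. We deduce bounds on the type I error rate and extend the result to local alternatives and small violations of the Markov property. In the original setting, the restarted and the original statistics are asymptotically equivalent. With many more than $\sqrt n$ states for $n$ patients, there is an enrichment rule under which the original test has type I error rate tending to one.
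\end{abstract}

\textbf{Keywords:} adaptive design, Berry--Esseen bound, log-rank test, multi-state model, Stein's method

\section{Introduction}
Adaptive survival trials commonly rely on the asymptotic independence of the increments of the log-rank statistic \cite{Tsiatis,Sellke,Wassmer}. This property does not justify design changes based on other prognostic information, such as progression status \cite{BauerPosch}. Patient-wise separation permits such changes, at the price of unused events or a conservative test \cite{Magirr}. Danzer, Faldum, Simon, Hero and Schmidt \cite{Danzer} instead embed all endpoints in a Markov multi-state model and compare only patients who occupy the same state. Their main result (Theorem 2 and Corollary 3 in the arXiv version) gives a Gaussian limit with independent increments, and hence asymptotically independent $\chi^2$ statistics for the stages. Schmidt and Danzer \cite{Schmidt} have since developed asymptotic tests of marginal hypotheses in the Markov illness-death model.

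The theorem of \cite{Danzer} concerns identically distributed patients, fixed analysis dates and a fixed finite state space. It requires the limiting share of treated patients in each risk set to be constant in calendar time, and it gives no rate. These restrictions matter for two reasons. First, an adaptive test needs each $p$-value to be valid \emph{conditionally} on the earlier stages \cite{Brannath}, including after a change of allocation ratio or inclusion criteria. Second, the Markov assumption becomes credible when biomarkers and disease history are included in the state. This creates many states with few patients in each.

We remove these restrictions. The statistic of a stage is computed from the follow-up accrued in that stage, with patients left-truncated at the previous analysis. This device is due to Keiding, Bayer and Watt-Boolsen \cite{Keiding}; see also \cite{Jahn}. Our contribution is its distribution theory. If each stage is designed at its start, the conditional error of the normal approximation under the null hypothesis is at most a constant divided by the square root of the information. For $d$ first-event endpoints the constant depends only on $d$. Neither the number of states nor the intensities, the group sizes, the censoring pattern or the adaptation rule enters it.

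Related work includes sequential limit theorems under response-dependent allocation \cite{Luo}, Edgeworth expansions in the Cox model \cite{Gu} and finite-sample normal approximations under group sequential sampling \cite{Aronowitz}. Many strata are treated in \cite{Schoenfeld} for log-rank tests and in \cite{Tian} for permutation statistics. Those strata are fixed at baseline, whereas our patients move between strata at random, so that different strata do not contribute independently. General martingale bounds \cite{Haeusler} do not reach the order $v^{-1/2}$, because the predictable variation is random. We use Stein's method with conditionally centred summands as in \cite{Jensen}, second-order differences in the spirit of \cite{Chatterjee}, and the smoothing recursion of \cite{Goetze,Schulte}. The step specific to our problem is a pathwise bound on the total interaction of one patient with all others, valid for risk sets of every size and composition (Lemma \ref{lem:diff}).

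Section \ref{sec:example} explains the procedure for two oncological endpoints. Sections \ref{sec:framework} and \ref{sec:construction} give the general setting and the main bound. Section \ref{sec:design} applies it to adaptive designs, and Section \ref{sec:discussion} discusses its limits. Formal statements and proofs are in the Appendix.

\section{Main application example: PFS \& OS}\label{sec:example}
Consider progression-free survival (PFS) and overall survival (OS) in the illness-death model with states $0$ (event-free), $1$ (progressed) and $2$ (dead). Give each transition a score that records which of the two endpoints it triggers:
\[
q^{01}=(1,0)^T,\qquad q^{02}=(1,1)^T,\qquad q^{12}=(0,1)^T .
\]
Suppose that, during stage $r$, a patient with treatment indicator $Z$ makes a transition with score $q$ at time $s$ since randomisation. The risk set of this transition consists of the patients who pass through their own trial time $s$ \emph{during stage $r$} and occupy the same state just before $s$. Let $\bar Z$ be the share of treated patients in that set. Summing over the transitions of the stage gives
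\[
U_r=\sum q\,(Z-\bar Z),\qquad \hat V_r=\sum qq^T\,\bar Z(1-\bar Z).
\]
The statistic $U_r^T\hat V_r^{-1}U_r$ is referred to the $\chi^2_2$ distribution.

In the first stage this is the procedure of \cite{Danzer}. At later analyses, \cite{Danzer} recomputes the sums with risk sets pooled over all stages so far and subtracts their previous values. We call these differences the \emph{pooled increments}. A pooled increment revises the contributions of events that were already known at the interim analysis, which an adaptation rule can exploit.

\section{General framework}\label{sec:framework}
Patient $i$ has a treatment indicator $Z_i\in\{0,1\}$ and a path $(X_i(s))_{s\ge0}$ in a countable state space. The path is right-continuous with finitely many jumps on bounded intervals, and the initial state is arbitrary. Certain transitions are designated as \emph{events}. An event carries a score $q\in[-1,1]^d$, which is a given function of its trial time and of the two states involved.

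For the first hitting times of sets of states $E_1,\dots,E_d$, we let the state also record which sets have been hit. The events are the first entries into these sets, and $q_c$ indicates whether $E_c$ is entered for the first time. Other scores give weighted tests or tests for recurrent events.

The trial has stages $r=1,\dots,m$. Let $\cF_{r-1}$ be the information at the end of stage $r-1$. A $\sigma$-algebra $\cH_r\supset\cF_{r-1}$ specifies the design of stage $r$. It determines a finite set of patients, their treatments, and for each patient a bounded window $(a_i,b_i]$ of trial time together with the state $X_i(a_i)$. Here $a_i$ is the end of the patient's previous follow-up, and $a_i=0$ for a new patient. The scores of the stage may also depend on $\cH_r$. Entry dates, randomisation lists and independent dropout times are included in $\cH_r$ for the analysis; the investigator need not know them in advance. Finally, $\cF_r$ is generated by $\cH_r$ and the paths in the windows.

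Write $Y_i(s)=\ind\{a_i<s\le b_i\}$, and let $N_i(ds,dq)$ count the events of patient $i$ in the window by time and score. We assume the following, conditionally on $\cH_r$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The paths of different patients in their windows are independent.
\item\label{A2} There are an intensity kernel $\lambda(s,x,dq)$ and a number $\rho\in[0,1/2]$ such that the compensator $\nu_i$ of $N_i$, in the filtration of the patient's own path, satisfies
\[
(1-\rho)\,\nu_i^\circ\le\nu_i\le(1+\rho)\,\nu_i^\circ,\qquad
\nu_i^\circ(ds,dq)\coloneqq Y_i(s)\,\lambda(s,X_i(s-),dq)\,ds .
\]
\item\label{A3} The expected number of events of each patient in the window is at most $\ell$. The same holds for the conditional expected number of further events, given the patient's path up to any one of these events.
\end{enumerate}
For $d$ first hitting times, \ref{A3} holds with $\ell=d$. The null hypothesis is
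\[
H_0\colon\ \text{\ref{A2} holds with }\rho=0 .
\]
It says that the event intensities depend only on trial time and current state. Equality of the intensity matrices of two Markov models implies $H_0$. Transitions that are not events are unrestricted. The case $\rho>0$ allows both treatment effects and departures from the Markov property.

These assumptions do not restrict the rule used at an interim analysis. Suppose that each path is drawn independently at entry, from a law determined by treatment and initial state. Suppose also that $\cH_r$ is obtained from $\cF_{r-1}$ by adding independent randomness. Then, given $\cH_r$, the paths are independent and each follows its own law conditioned on its observed part. This follows by induction on $r$. Given $\cH_r$, the $b_i$ are constants, so passing to $\cF_r$ conditions each path on a function of that path alone, which preserves independence. Thus \ref{A1} holds, and \ref{A2} is inherited from the disease model.

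\section{Construction of the stagewise statistics and their distribution}\label{sec:construction}
When $Y_i(s)=1$, define the risk set of patient $i$, its size and its share of treated patients by
\[
\cR_i(s)=\{j: Y_j(s)=1,\ X_j(s-)=X_i(s-)\},\qquad y_i(s)=\#\cR_i(s),\qquad
\bar Z_i(s)=\frac1{y_i(s)}\sum_{j\in\cR_i(s)}Z_j .
\]
The statistics of stage $r$ are
\[
U_r=\sum_i\int q\,(Z_i-\bar Z_i)\,dN_i,\qquad
\hat V_r=\sum_i\int qq^T\bar Z_i(1-\bar Z_i)\,dN_i,\qquad
G_r=\hat L_r^{-1}U_r .
\]
Here $\hat L_r$ is the lower triangular Cholesky factor of $\hat V_r$, and $G_r=0$ if $\hat V_r$ is singular. Let $V_r=\E[\hat V_r\mid\cH_r]$ be the expected information and $v_r$ its smallest eigenvalue. If $v_r>0$, let $L_r$ be the Cholesky factor of $V_r$ and define the standardised drift
\[
\vartheta_r=L_r^{-1}\,\E[U_r\mid\cH_r].
\]
It vanishes under $H_0$. Throughout, $\zeta$ denotes a standard normal vector in $\mathbb R^d$, independent of the trial.

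Our main result, Theorem \ref{thm:main}, shows that under \ref{A1}--\ref{A3} and $H_0$,
\begin{equation}\label{eq:null}
\sup_{B\text{ convex}}\big|\Prob[G_r\in B\mid\cH_r]-\Prob[\zeta\in B]\big|\le\frac{C}{\sqrt{v_r}},
\end{equation}
where $C$ depends only on $d$ and $\ell$. Balls give the $\chi^2_d$ approximation for $|G_r|^2=U_r^T\hat V_r^{-1}U_r$. The order $v_r^{-1/2}$ in \eqref{eq:null} cannot be improved for any $d$ (Theorem \ref{thm:sharp}(i)).

Consider any sequence of such models and designs with $m$, $d$ and $\ell$ fixed. By successive conditioning, $G_1,\dots,G_m$ converge to independent standard normal vectors as soon as every $v_r$ tends to infinity in probability. The matrices $V_r$ need not converge after any normalisation.

\section{Group sequential and adaptive designs}\label{sec:design}
Fix a minimum information $v_0\ge2$ and set
\begin{equation}\label{eq:p}
p_r=\begin{cases}1-F_{\chi^2_d}(|G_r|^2)&\text{if the smallest eigenvalue of $\hat V_r$ is at least $v_0$},\\ 1&\text{otherwise.}\end{cases}
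\end{equation}
A stage that is not carried out is empty and has $p_r=1$. Reject $H_0$ if $(p_1,\dots,p_m)$ lies in a prespecified Borel set $\mathcal A\subset[0,1]^m$ of volume $\alpha$. We require $\mathcal A$ to be \emph{monotone}: lowering a coordinate of a point of $\mathcal A$ gives another point of $\mathcal A$. This includes the usual combination tests and the two-stage region
\begin{equation}\label{eq:twostage}
\{p_1\le\alpha_1\}\cup\{p_1>\alpha_1,\ p_2\le\alpha_2(p_1)\}
\end{equation}
with a non-increasing conditional error function $\alpha_2$.

By Corollary \ref{cor:level}, the type I error rate under \ref{A1}--\ref{A3} is at most $\alpha+Cm/\sqrt{v_0}$. No assumption on the true information is needed. At each interim analysis the investigator may change the sample size, the allocation ratio, the inclusion criteria and the next analysis date. The investigator may even choose the further follow-up of individual patients from their unblinded histories.

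\subsection{Power and comparison with the pooled increments}
Suppose that treatment multiplies the intensity $\lambda^{jk}$ of each event transition by $\delta^{jk}\in[1/2,3/2]$. Then \ref{A2} holds with $\rho=\sup|\delta^{jk}-1|$, and Theorem \ref{thm:main} compares $G_r$ with $\zeta+\vartheta_r$. If $\rho=O(v_r^{-1/2})$ and $\vartheta_r$ is bounded, the non-central $\chi^2$ approximation to the conditional power has error $O(v_r^{-1/2})$, for any number of states.

Restarting the risk sets costs no local asymptotic power in the setting of \cite{Danzer}, since there $G_r$ and the standardised pooled increment are asymptotically equivalent (Theorem \ref{thm:equiv}). Outside that setting the difference can be decisive. Theorem \ref{thm:sharp}(ii) gives a null model with a number of patients of order $n$, about $K$ states and 1:1 allocation in every state. Under an enrichment rule, the test based on pooled increments rejects with probability tending to one when $K\le n$ and $K/\sqrt n\to\infty$.

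\subsection{Departures from the Markov property}\label{sec:nonmarkov}
Consider an illness-death process with the same law in both groups. Let the death intensity at time $s$ after a progression at time $u\le s$ be $\lambda^{12}(s,u)>0$, and suppose that
\[
|\log\lambda^{12}(s,u)-\log\lambda^{12}(s,u')|\le\Gamma|u-u'| .
\]
This includes semi-Markov models with a Lipschitz log-hazard. Split state $1$ according to the interval $[kh,(k+1)h)$ that contains the progression time, and use $\lambda^{12}(s,kh)$ as the reference intensity. If $\Gamma h\le1/3$, then \ref{A2} holds with $\rho=e^{\Gamma h}-1\le\frac32\Gamma h$. With at most $n$ patients, Corollary \ref{cor:level} bounds the rejection probability under every stagewise rule by
\[
\alpha+Cm\big(v_0^{-1/2}+\Gamma h\sqrt n\big).
\]
The last term tends to zero when $h=o(n^{-1/2})$. This choice creates many more than $\sqrt n$ states, so it is essential that $C$ does not depend on their number.

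The cost in information is easy to bound in a non-adaptive trial. Let the $Z_i$ be independent Bernoulli$(\pi)$ variables, independent of all paths and windows. Given the paths and windows, $\bar Z_i(1-\bar Z_i)$ has mean $\pi(1-\pi)(1-1/y_i)$. Suppose there are $K$ states, each with cumulative reference intensity at most $\Lambda$. Then $\E\sum_i\int y_i^{-1}dN_i\le\frac32K\Lambda$ by \ref{A2}, so
\[
\Big|\,\E\hat V_r-\pi(1-\pi)\,\E\sum_i\int qq^T\,dN_i\Big|\le dK\Lambda .
\]
For fixed $\Lambda$ and fixed trial duration, the choice $h=n^{-3/4}$ therefore loses only $o(n)$ information.

\section{Discussion}\label{sec:discussion}
After a restart of the risk sets, the conditional accuracy of the state-stratified log-rank test under $H_0$ is governed by its information alone. This replaces the fixed-design limit theorem for the stagewise statistics in \cite{Danzer} by a finite-sample bound of optimal order, uniform over state spaces and stagewise adaptation rules.

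Several restrictions remain. The design of a stage may not depend on outcomes within that stage, so event-driven analysis dates are not covered. Events must have intensities, which excludes ties. Prognostic information used for an adaptation must be part of the modelled paths. Scores are fixed within a stage, whereas the appendix of \cite{Danzer} also allows estimated weights and treats a process in continuous calendar time. The hypothesis concerns event intensities and not marginal survival functions. Finally, we have not evaluated $C$ numerically, so the bound does not replace simulation for a particular small trial.

\section*{Appendix}

\subsection*{A.1 Proofs of main results}

Fix a stage with $v_r>0$. Until the end of the proof of Theorem \ref{thm:main}, we assume \ref{A1}--\ref{A3}, work conditionally on $\cH_r$ and drop the index $r$, except in $G_r$. We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|_2$ for the $L^2$ norm. Constants $C$, including those implied by $O(\cdot)$, depend only on $d$ and $\ell$.

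Replace every score $q$ by $L^{-1}q$. This turns $U$ into $L^{-1}U$ and $\hat L$ into $L^{-1}\hat L$, and so leaves $G_r$ unchanged. We may therefore assume
\[
\E\hat V=I,\qquad \E U=\vartheta,\qquad |q|\le\eps\coloneqq\sqrt{d/v}.
\]
Put $c_i(s)=Y_i(s)|Z_i-\bar Z_i(s)|$ and $g_i(s,q)=|q|c_i(s)$. In a risk set $\cR$ of size $y$ with share $p$ of treated patients,
\begin{equation}\label{eq:risk}
\sum_{j\in\cR}(Z_j-p)=0,\qquad \sum_{j\in\cR}c_j^2=yp(1-p),\qquad \sum_{j\in\cR}c_j=2yp(1-p)\le2yc_i\quad(i\in\cR).
\end{equation}
The last inequality holds because $c_i\in\{p,1-p\}$. Define
\[
W_i=\int q(Z_i-\bar Z_i)\,d(N_i-\nu_i),\qquad \mu=\sum_i\int q(Z_i-\bar Z_i)\,d(\nu_i-\nu_i^\circ).
\]
All members of a risk set have the same reference intensity, so \eqref{eq:risk} gives $U=\sum_iW_i+\mu$. Given the other paths, the integrand of $W_i$ is bounded and predictable for the filtration of patient $i$. Hence
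\begin{equation}\label{eq:centred}
\E[W_i\mid X_j,\ j\ne i]=0 .
\end{equation}
In particular $\E\mu=\vartheta$, and $\vartheta=0$ if $\rho=0$.

By independence, $\nu_i$ is also the compensator of $N_i$ in the joint filtration in trial time. The compensators are continuous, so different patients almost surely have no simultaneous events, and their martingales are orthogonal. The covariance matrix of $\sum_iW_i$ is therefore $\Sigma=\E\sum_i\int qq^Tc_i^2\,d\nu_i$. Let $V^\circ=\E\sum_i\int qq^Tc_i^2\,d\nu_i^\circ$. By \eqref{eq:risk} and \ref{A2}, both $\Sigma$ and $\E\hat V=I$ lie between $(1-\rho)V^\circ$ and $(1+\rho)V^\circ$ in the positive semidefinite order. Thus
\begin{equation}\label{eq:Sigma}
|\Sigma-I|\le C\rho,\qquad \sum_i\E\int g_i^2\,d\nu_i=\tr\Sigma\le3d .
\end{equation}

We measure the influence of patient $i$ by
\[
A_i=\int g_i\,d(N_i+\nu_i^\circ+\hat N_i),\qquad
\hat N_i(ds,dq)=\frac{Y_i(s)}{y_i(s)-1}\sum_{j\in\cR_i(s)\setminus\{i\}}N_j(ds,dq),
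\]
where $\hat N_i$ is zero at times with $y_i(s)=1$.

\begin{lemma}\label{lem:mom}
For every integer $2\le k\le12$, we have $\sum_i\E A_i^k\le C\eps^{k-2}$.
\end{lemma}
\begin{proof}
Let $e_i=\E\int g_i^k\,d\nu_i=\E\int g_i^k\,dN_i$. Since $g_i\le\eps$, \eqref{eq:Sigma} gives $\sum_ie_i\le3d\eps^{k-2}$. It suffices to show $\E A_i^k\le Ce_i$. Let $B_s$, $\tilde B_s$ and $\hat B_s$ be the integrals of $g_i$ up to time $s$ with respect to $N_i$, $\nu_i$ and $\hat N_i$. We omit $s$ for their final values. Then $A_i\le B+2\tilde B+\hat B$.

Let patient $i$ have $n_i$ events, with values $g_{i1},\dots,g_{in_i}$ of $g_i$. H\"older's inequality and $\sum_{j\ge1}j^{-2}<\infty$ give
\[
B^k\le C\sum_{j\le n_i}g_{ij}^k\,(n_i-j+1)^{2k-2}.
\]
By \ref{A3} and Markov's inequality, each event is followed by at least $\lceil2\ell\rceil$ further events with conditional probability at most $1/2$. Iterating shows that $n_i-j$ has a geometric tail bound, given the patient's path up to the $j$th event and all other paths. These determine $g_{ij}$. Hence $\E B^k\le Ce_i$.

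The other two terms are handled by the standard arguments for compensators. Since $\tilde B_s$ is the continuous compensator of $B_s$,
\[
\E\tilde B^k=k\,\E\int\tilde B_s^{k-1}\,dB_s\le k\,\E[\tilde B^{k-1}B].
\]
Stopping when $\tilde B_s$ reaches a given level, applying H\"older's inequality and letting the level grow gives $\E\tilde B^k\le k^k\E B^k\le Ce_i$.

The atoms of $\hat N_i$ have mass at most one. Expanding $\hat B_s^k$ over its jumps therefore gives $\hat B^k\le C\int(\hat B_{s-}^{k-1}g_i+g_i^k)\,d\hat N_i$. The compensator of $\hat N_i$ is at most $\frac32\nu_i^\circ\le3\nu_i$, so
\[
\E\hat B^k\le C\,\E[\hat B^{k-1}\tilde B]+Ce_i\le\tfrac12\E\hat B^k+C\,\E\tilde B^k+Ce_i
\]
by Young's inequality. As $\hat B\le\eps\sum_jn_j$ has finite moments, we conclude that $\E\hat B^k\le Ce_i$.
\end{proof}

For a statistic $F$, let $F^{(j)}$ be the same statistic computed without patient $j$, who is removed from all sums and all risk sets. The normalisation of the scores is kept fixed. Write $D_jF=F-F^{(j)}$, and set
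\[
\Theta_i=\big(W_i,\ D_iU,\ \eps^{-1}D_i\hat V\big),\qquad \Delta_{ij}=|D_j\Theta_i|\quad(j\ne i).
\]

\begin{lemma}\label{lem:diff}
Almost surely, for every $i$,
\[
|\Theta_i|+\sum_{j\ne i}(\Delta_{ij}+\Delta_{ji})\le CA_i,\qquad |D_i\mu|\le2\rho A_i .
\]
\end{lemma}
\begin{proof}
Removing one member from a risk set of size $y\ge2$, or two members when $y\ge3$, changes its share $p$ by
\begin{equation}\label{eq:remove}
p^{(i)}-p=-\frac{Z_i-p}{y-1},\qquad p^{(ij)}-p=-\frac{Z_i+Z_j-2p}{y-2}.
\end{equation}

Consider an event of patient $e$ with score $q$ and risk set $\cR$. It contributes $q\gamma$ with $\gamma=Z_e-p$ to $U$, and $\eps^{-1}qq^T\gamma$ with $\gamma=p(1-p)$ to $\eps^{-1}\hat V$. Both prefactors have norm at most $|q|$. In both cases $|\gamma|\le c_e$, and as a function of $p\in[0,1]$ we have $|\gamma'|\le1$ and $|\gamma''|\le2$. Removing $e$ sets $\gamma$ to zero, and removing a patient outside $\cR$ has no effect. We claim that for $i\in\cR$,
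\begin{equation}\label{eq:claim}
|D_i\gamma|+\sum_{j\ne i}|D_jD_i\gamma|\le
\begin{cases}Cc_i&\text{if }i=e,\\ Cc_i/(y-1)&\text{if }i\ne e.\end{cases}
\end{equation}
If $p\in\{0,1\}$, all terms vanish. If $0<p<1$ and $y\le3$, then $c_i\ge1/3$ and the left side is bounded, so the claim holds. Let $y\ge4$. We have $D_e\gamma=\gamma$, and for $i\ne e$,
\[
|D_eD_i\gamma|=|D_i\gamma|\le c_i/(y-1).
\]
For distinct $i,j\in\cR\setminus\{e\}$, Taylor's formula and \eqref{eq:remove} give
\[
D_jD_i\gamma=-\gamma'(p)\,\frac{Z_i+Z_j-2p}{(y-1)(y-2)}+O\Big(\frac{(c_i+c_j)^2}{y^2}\Big)=O\Big(\frac{c_i+c_j}{y^2}\Big).
\]
Summing over $j$ and using $\sum_jc_j\le2yc_i$ proves \eqref{eq:claim}.

Multiply \eqref{eq:claim} by $|q|$ and sum over all events. The right side becomes $C\int g_i\,d(N_i+\hat N_i)$. Since $D_iD_j=D_jD_i$, this proves the first assertion for the last two components of $\Theta_i$.

For the first component, $|W_i|\le\frac32A_i$. By \eqref{eq:remove},
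\[
|D_jW_i|\le\int|q|\,\ind\{j\in\cR_i\}\,\frac{c_j}{y_i-1}\,d(N_i+\tfrac32\nu_i^\circ).
\]
By \eqref{eq:risk}, the sum over $j\ne i$ is at most $4\int g_i\,d(N_i+\frac32\nu_i^\circ)\le6A_i$. For fixed $j$, the sum over $i\ne j$ is at most $\int g_j\,d(\hat N_j+\frac32\nu_j^\circ)\le\frac32A_j$, because members of a risk set share their reference intensity.

Finally, removing $i$ deletes a summand of $\mu$ of norm at most $\rho\int g_i\,d\nu_i^\circ$. By \eqref{eq:remove}, it changes the other summands by at most the same amount in total.
\end{proof}

We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM}. If $F$ is a square integrable function of independent variables and $F^{(j)}$ does not depend on the $j$th of them, then $\Var F\le\sum_j\E(F-F^{(j)})^2$.

\begin{lemma}\label{lem:var}
We have $\|\hat V-I\|_2\le C\eps$ and $\|\mu-\vartheta\|_2\le C\rho$. If $\phi$ is a homogeneous polynomial of degree $k\in\{2,\dots,6\}$ whose coefficients depend only on $d$, then $F=\sum_i\phi(\Theta_i)$ satisfies
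\[
\E|F|\le C\eps^{k-2},\qquad \|F-\E F\|_2\le C\eps^{k-1}.
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:diff} gives $|D_j\hat V|\le C\eps A_j$, $|D_j\mu|\le2\rho A_j$ and $|\phi(\Theta_i)|\le CA_i^k$. The first three bounds follow from Lemma \ref{lem:mom} and the Efron--Stein inequality.

Lemma \ref{lem:diff} also gives $|\Theta_i^{(j)}|\le|\Theta_i|+\Delta_{ij}\le CA_i$. Hence $|D_jF|\le CA_j^k+C\sum_{i\ne j}\Delta_{ij}A_i^{k-1}$. By the Cauchy--Schwarz inequality and the bounds on the row and column sums of $(\Delta_{ij})$,
\[
\sum_j\Big(\sum_{i\ne j}\Delta_{ij}A_i^{k-1}\Big)^2
\le C\sum_{i\ne j}\Delta_{ij}A_jA_i^{2k-2}
\le C\sum_{i\ne j}\Delta_{ij}\big(A_j^{2k-1}+A_i^{2k-1}\big)
\le C\sum_iA_i^{2k}.
\]
The two middle sums run over all ordered pairs. The Efron--Stein inequality and Lemma \ref{lem:mom} now give $\Var F\le C\eps^{2k-2}$.
\end{proof}

For a random vector $G$ independent of $\zeta$, let $\kappa=\sup_B|\Prob[G\in B]-\Prob[\zeta\in B]|$, where $B$ ranges over convex Borel sets. Write $\bar t=\sqrt{1-t^2}$. We need two facts due to G\"otze \cite{Goetze}; see \cite[Lemmas 2.1 and 2.2]{Schulte}. For convex $B$, $u>0$ and $0<\eta\le1/2$,
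\begin{gather}
\Prob[\dist(\zeta,\partial B)\le u]\le Cu,\label{eq:shell}\\
\kappa\le\tfrac43\sup_B\big|\Prob[\bar\eta G+\eta\zeta\in B]-\Prob[\zeta\in B]\big|+C\eta .\label{eq:smooth}
\end{gather}
The same references show that
\[
f(x)=-\int_\eta^1\big(\Prob[\bar tx+t\zeta\in B]-\Prob[\zeta\in B]\big)\frac{t\,dt}{1-t^2}
\]
solves the Stein equation
\begin{equation}\label{eq:stein}
\tr\nabla^2f(x)-x\cdot\nabla f(x)=\Prob[\bar\eta x+\eta\zeta\in B]-\Prob[\zeta\in B].
\end{equation}
The next lemma is a variant of the estimates in \cite{Schulte}.

\begin{lemma}\label{lem:stein}
Let $M=1+\kappa/\eta$. There is a function $w\ge0$ such that
\begin{enumerate}[label=(\roman*)]
\item $|\nabla f|\le C$ and $|\nabla^2f|+|\nabla^3f|\le C/\eta$;
\item $\|\nabla^2f(G)\|_2+|\E\nabla^3f(G)|\le CM$;
\item $|\nabla^4f(x+x')|\le C(1+|x'|/\eta)^2w(x)$ for all $x,x'$, and $\E w(G)\le CM/\eta$.
\end{enumerate}
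\end{lemma}
\begin{proof}
We may assume $B\ne\emptyset,\mathbb R^d$. Let $\mathrm{He}_k=(-1)^k\nabla^k\varphi/\varphi$, where $\varphi$ is the density of $\zeta$. For $1\le k\le4$, differentiation gives
\[
\nabla^kf(x)=-\int_\eta^1\bar t^{\,k-2}t^{1-k}\psi_{k,t}(x)\,dt,\qquad
\psi_{k,t}(x)=\E[\ind_B(\bar tx+t\zeta)\,\mathrm{He}_k(\zeta)].
\]
The $\psi_{k,t}$ are uniformly bounded, which proves (i).

Put $w_t(x)=(1+\dist(\bar tx,\partial B)/t)^{-2}$. Since $\E\,\mathrm{He}_k(\zeta)=0$, we may subtract $\ind_B(\bar tx)$ from the indicator in $\psi_{k,t}$. The difference vanishes unless $t|\zeta|\ge\dist(\bar tx,\partial B)$, and in that case $(1+|\zeta|)^2w_t(x)\ge1$. Hence $|\psi_{k,t}|\le Cw_t$.

The set $\{x:\dist(\bar tx,\partial B)\le u\}$ is a difference of two nested convex sets. For $t\le1/2$, it therefore contains $G$ with probability at most $2\kappa+Cu$, by \eqref{eq:shell}. Consequently
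\[
\E w_t(G)\le\int_0^\infty\frac{2(2\kappa+Ctu)}{(1+u)^3}\,du\le C(\kappa+t)\le CMt\qquad(\eta\le t\le1/2).
\]
The resulting bound is trivial for $t>1/2$. Since $w_t\le1$, we obtain
\[
\|\nabla^2f(G)\|_2\le C\int_\eta^1t^{-1}\sqrt{Mt}\,dt\le CM .
\]
Assertion (iii) follows with $w=\int_\eta^1t^{-3}w_t\,dt$, because $w_t(x+x')\le(1+|x'|/t)^2w_t(x)$.

Finally, $\{x:\bar tx+tz\in B\}$ is convex for each $z$. Hence $|\E\psi_{3,t}(G)-\E\psi_{3,t}(\zeta')|\le C\kappa$ for an independent copy $\zeta'$ of $\zeta$. The identity $\E[\mathrm{He}_3(\zeta)\mid\bar t\zeta'+t\zeta=z]=t^3\mathrm{He}_3(z)$ gives $|\E\psi_{3,t}(\zeta')|\le Ct^3$. Thus $|\E\nabla^3f(G)|\le C\int_\eta^1t^{-2}(\kappa+t^3)\,dt\le CM$.
\end{proof}

\begin{thm}\label{thm:main}
Assume \ref{A1}--\ref{A3} for stage $r$. There is a constant $C$ depending only on $d$ and $\ell$ such that, almost surely on $\{v_r>0\}$,
\[
\sup_{B\text{ convex}}\big|\Prob[G_r\in B\mid\cH_r]-\Prob[\zeta+\vartheta_r\in B\mid\cH_r]\big|
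\le C\Big(\frac{1+|\vartheta_r|}{\sqrt{v_r}}+\rho\Big).
\]
Under $H_0$ we have $\rho=0$ and $\vartheta_r=0$, and the bound is $C/\sqrt{v_r}$.
\end{thm}
\begin{proof}
Put $\omega=(1+|\vartheta|)\eps+\rho$. We may assume $\omega\le1/2$.

\emph{Step 1: regularisation.} Project $\hat V$ onto the ball of radius $1/2$ about $I$ in the space of symmetric matrices, and let $H$ be the inverse Cholesky factor of the projection. Then $H$ is a bounded Lipschitz function of $\hat V$, equal to $I$ at $\hat V=I$. Set $G=HU-\vartheta$. By Lemma \ref{lem:var}, $G=G_r-\vartheta$ outside an event of probability $O(\eps^2)$. It suffices to prove $\kappa\le C\omega$ for this $G$.

Write $\sigma_i=|\Theta_i|$ and define
\begin{gather*}
\xi=|\hat V-I|+\eps|U|+\eps\max_i\sigma_i,\qquad Q=\sum_i(\sigma_i^2+\eps^{-4}\sigma_i^6),\\
T_2=\sum_iW_i\otimes D_iU,\qquad T_3=\sum_iW_i\otimes D_iU\otimes D_iU .
\end{gather*}
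Then $\sum_i\sigma_i^k\le\eps^{k-2}Q$ for $2\le k\le6$. We have $|D_iH|\le C\eps\sigma_i$ and $D_iG=HD_iU+(D_iH)U^{(i)}$, so
\begin{equation}\label{eq:replace}
|HW_i-W_i|+|D_iG-D_iU|\le C\xi\sigma_i .
\end{equation}
By \eqref{eq:centred}, $\E[W_i\otimes U^{(i)}]=0$. Together with \eqref{eq:Sigma} and Lemma \ref{lem:var}, this gives
\[
\E T_2=\E\Big[\sum_iW_i\otimes U\Big]=\Sigma+\E\Big[\sum_iW_i\otimes(\mu-\vartheta)\Big]=I+O(\rho).
\]
Also $\|U\|_2\le|\vartheta|+C$ and $\E\max_i\sigma_i^2\le\sum_i\E\sigma_i^2\le C$. Lemma \ref{lem:var} therefore yields
\begin{equation}\label{eq:sizes}
\begin{gathered}
\|\xi\|_2+\|T_2-I\|_2\le C\omega,\qquad \E Q\le C,\qquad \|Q-\E Q\|_2\le C\eps,\\
|\E T_3|\le C\eps,\qquad\|T_3-\E T_3\|_2\le C\eps^2 .
\end{gathered}
\end{equation}

\emph{Step 2: the Stein identity.} Fix a convex set $B$ and $\eta\in[\omega,1/2]$, and take $f$ from \eqref{eq:stein}. We have
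\[
G=H\sum_iW_i+H(\mu-\vartheta)+(H-I)\vartheta,
\]
and the last two terms are $O(\omega)$ in $L^2$. By \eqref{eq:centred}, $\E[H^{(i)}W_i\cdot\nabla f(G^{(i)})]=0$. Moreover, $\sum_i\E|(D_iH)W_i|\le C\eps$. Since $\nabla f$ is bounded, it follows that
\begin{equation}\label{eq:J}
\E[G\cdot\nabla f(G)]=\E J+O(\omega),\qquad J\coloneqq\sum_iHW_i\cdot\big(\nabla f(G)-\nabla f(G^{(i)})\big).
\end{equation}

\emph{Step 3: the exceptional event.} Let $\Omega_0=\{\xi\le1,\ Q\le\E Q+1\}$. By \eqref{eq:sizes}, $\Prob[\Omega_0^c]\le C\omega^2$. By \eqref{eq:replace} and Lemma \ref{lem:stein}(i),
\[
|J-\tr\nabla^2f(G)|\le C\eta^{-1}(1+\xi)(1+Q).
\]
Both $\ind_{\Omega_0^c}(1+\xi)$ and $\ind_{\Omega_0^c}(1+Q)$ are $O(\omega)$ in $L^2$, again by \eqref{eq:sizes}. So $\Omega_0^c$ contributes at most $C\omega^2/\eta\le C\omega$ to $\E|J-\tr\nabla^2f(G)|$.

\emph{Step 4: expansion on $\Omega_0$.} On $\Omega_0$ we have $Q\le C$ and $|HW_i|+|D_iG|\le C\sigma_i$. Expand $\nabla f(G-D_iG)$ about $G$ to second order. By Lemma \ref{lem:stein}(iii) and $\eta\ge\eps$, the Taylor remainders contribute at most
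\[
C\sum_i\sigma_i^4(1+\sigma_i/\eta)^2w(G)\le C\eps^2w(G)
\]
to $J$. Next, replace $HW_i$ by $W_i$ and $D_iG$ by $D_iU$, using \eqref{eq:replace}. On $\Omega_0$ this gives
\[
J-\tr\nabla^2f(G)=\langle\nabla^2f(G),T_2-I\rangle-\tfrac12\langle\nabla^3f(G),T_3\rangle
+O\Big(\xi|\nabla^2f(G)|+\frac{\xi\eps}{\eta}+\eps^2w(G)\Big).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:sizes} and Lemma \ref{lem:stein}, the first and last terms on the right are $O(\omega M)$ in $L^1$. For the middle term, splitting off the mean of $T_3$ gives
\[
\big|\E[\ind_{\Omega_0}\langle\nabla^3f(G),T_3\rangle]\big|
\le|\E T_3|\Big(|\E\nabla^3f(G)|+\frac{C\,\Prob[\Omega_0^c]}\eta\Big)+\frac C\eta\|T_3-\E T_3\|_2\le C\omega M .
\]

\emph{Step 5: conclusion.} Combine Steps 3 and 4 with \eqref{eq:J}, \eqref{eq:stein} and \eqref{eq:smooth}. There is a constant $C_1\ge1$ such that
\[
\kappa\le C_1\omega(1+\kappa/\eta)+C_1\eta\qquad\text{for all }\eta\in[\omega,1/2].
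\]
If $2C_1\omega\le1/2$, take $\eta=2C_1\omega$ and absorb $\kappa/2$ into the left side to get $\kappa\le C\omega$. Otherwise $\kappa\le1\le4C_1\omega$.
\end{proof}

\begin{cor}\label{cor:level}
Let \ref{A1}--\ref{A3} hold in each of $m$ stages with fixed $\ell$ and $\rho$, and let each stage involve at most $n$ patients. Define $p_r$ by \eqref{eq:p}, and let $\mathcal A$ be monotone with volume $\alpha$. Then
\[
\Prob[(p_1,\dots,p_m)\in\mathcal A]\le\alpha+Cm\big(v_0^{-1/2}+\rho\sqrt n\big),
\]
where $C$ depends only on $d$ and $\ell$. Under $H_0$, no bound on the number of patients is needed. If $H_0$ holds and $v_r\ge2v_0$ almost surely for all $r$, the probability is also at least $\alpha-Cm/\sqrt{v_0}$.
\end{cor}
\begin{proof}
We first show that, with $\delta=C(v_0^{-1/2}+\rho\sqrt n)$,
\begin{equation}\label{eq:clud}
\Prob[p_r\le u\mid\cH_r]\le u+\delta\qquad(0\le u\le1).
\end{equation}
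Condition on $\cH_r$ and let $u<1$.

Suppose that $v_r\ge v_0/2$. With normalised scores, the Cauchy--Schwarz inequality, \eqref{eq:Sigma} and \ref{A3} give
\[
|\vartheta_r|\le2\rho\sum_i\E\int g_i\,d\nu_i\le2\rho\sqrt{3d\ell n}.
\]
The total variation distance between $\zeta+\vartheta_r$ and $\zeta$ is at most $|\vartheta_r|$. Since $v_r\ge1$, Theorem \ref{thm:main} applied to balls proves \eqref{eq:clud}.

Suppose instead that $v_r<v_0/2$. Return to the original scores, and let $z$ be a unit eigenvector of $V_r$ for the eigenvalue $v_r$. If $v_r=0$, then $z^T\hat V_rz=0$ almost surely. Otherwise, Lemma \ref{lem:var} applied to the scalar scores $z^Tq/\sqrt d$ gives $\Var(z^T\hat V_rz)\le Cv_r$. In both cases Chebyshev's inequality gives
\[
\Prob[p_r<1\mid\cH_r]\le\Prob[z^T\hat V_rz\ge v_0\mid\cH_r]\le C/v_0,
\]
so \eqref{eq:clud} holds again.

Let $\chi_r(u_1,\dots,u_r)$ be the integral of $\ind_{\mathcal A}$ over the last $m-r$ coordinates. This function takes values in $[0,1]$ and is non-increasing in $u_r$. Its upper level sets in $u_r$ are therefore initial intervals of $[0,1]$. Applying \eqref{eq:clud} to them and integrating over the level gives
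\[
\E[\chi_r(p_1,\dots,p_r)\mid\cH_r]\le\chi_{r-1}(p_1,\dots,p_{r-1})+\delta .
\]
Since $\chi_0=\alpha$, iteration proves the upper bound.

If $H_0$ holds and $v_r\ge2v_0$, Lemma \ref{lem:var} shows that the second case in \eqref{eq:p} has conditional probability at most $C/v_0$. Theorem \ref{thm:main} then gives $|\Prob[p_r\le u\mid\cH_r]-u|\le C/\sqrt{v_0}$ for all $u\in[0,1]$. The same iteration proves the lower bound.
\end{proof}

\subsection*{A.2 Comparison with the pooled increments, and sharpness}

Let $\mathbf U(t)$, $\hat{\mathbf V}(t)$ and $\mathbf V(t)$ be the unweighted statistic of \cite{Danzer} for $d$ first hitting times, its covariance estimator and its limiting covariance. The statistic $\mathbf U$ is normalised by $n^{-1/2}$. For fixed dates $0=t_0<\dots<t_m$, we write $\Delta_r$ for the increment from $t_{r-1}$ to $t_r$.

\begin{thm}\label{thm:equiv}
Let the entry dates $R_i$, treatments $Z_i$, dropout times $\tilde C_i$ and paths $X_i$ of $n$ patients be mutually independent and identically distributed across patients. Let $\pi=\Prob[Z_i=1]\in(0,1)$. Suppose that $X_i$ follows a fixed finite Markov model with intensities bounded on $[0,t_m]$, and that every $\Delta_r\mathbf V$ is invertible. Then, as $n\to\infty$,
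\[
n^{-1/2}U_r-\Delta_r\mathbf U\to0,\qquad \hat V_r/n\to\Delta_r\mathbf V,\qquad V_r/n\to\Delta_r\mathbf V
\]
in probability. Hence $G_r$ and the Cholesky-standardised pooled increment differ by $o_{\Prob}(1)$. This remains true under any contiguous sequence of alternatives.
\end{thm}
\begin{proof}
Put $C_i(t)=\tilde C_i\wedge(t-R_i)_+$. The window of stage $r$ is $(C_i(t_{r-1}),C_i(t_r)]$. All limiting shares of treated patients equal $\pi$. Corollary 2 and Theorem 2 of \cite{Danzer} then state that $\Delta_r\mathbf U=n^{-1/2}U_r^*+o_{\Prob}(1)$ and $\Delta_r\hat{\mathbf V}\to\Delta_r\mathbf V$ in probability, where
\[
U_r^*=\sum_i(Z_i-\pi)\int q\,d(N_i-\nu_i),\qquad \Delta_r\mathbf V=\pi(1-\pi)\,\E\int qq^T\,dN_1 .
\]
The treatments are independent of the risk sets. A non-empty risk set of size $y$ and share $p$ therefore satisfies $\E[y(p-\pi)^2\mid y]=\pi(1-\pi)$. Summing over the finitely many states gives
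\[
\E|U_r-U_r^*|^2=\E\sum_i\int|q|^2(\bar Z_i-\pi)^2\,d\nu_i\le\sum_x\int_0^{t_m}\!\!\int|q|^2\,\lambda(s,x,dq)\,ds .
\]
The right side does not depend on $n$, which proves the first limit.

Next, $|\bar Z_i(1-\bar Z_i)-\pi(1-\pi)|\le|\bar Z_i-\pi|$. By the Cauchy--Schwarz inequality and the last display, $\hat V_r$ differs from $\pi(1-\pi)\sum_i\int qq^T\,dN_i$ by at most a multiple of $\sqrt n$ in $L^1$. The law of large numbers gives $\hat V_r/n\to\Delta_r\mathbf V$ in $L^1$. Taking conditional expectations gives the limit for $V_r/n$. The remaining assertions follow from continuity of the Cholesky factor and the definition of contiguity.
\end{proof}

In particular, Theorems \ref{thm:main} and \ref{thm:equiv} recover the limit law of the stagewise statistics of \cite{Danzer} in this setting.

\begin{thm}\label{thm:sharp}
\begin{enumerate}[label=(\roman*)]
\item For all $d,K\ge1$ there is a one-stage trial satisfying \ref{A1}--\ref{A3} and $H_0$, with $\ell=1$ and $v_1=K/4$, for which the left side of \eqref{eq:null} is at least $1/(4\sqrt{v_1})$.
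\item Let $K=K_n\le n$ satisfy $K/\sqrt n\to\infty$. Consider a region \eqref{eq:twostage} of volume $\alpha$ with $\alpha_2>0$ on $(\alpha_1,1)$. There is a sequence of two-stage adaptive trials with $d=1$, at most $8n$ patients and a Markov model with $K+2$ states, identical in both groups, with the following properties. Allocation is 1:1 in every initial state and stage. The test based on pooled increments rejects with probability tending to $1$. The test based on \eqref{eq:p} with $v_0=\sqrt n$ rejects with probability tending to $\alpha$.
\end{enumerate}
\end{thm}
\begin{proof}
A \emph{pair} will mean one treated and one control patient in the same initial state. Every patient is followed over trial time $(0,1]$ within a single stage, and death is the only transition.

(i) Place one pair in each of $dK$ states, with death intensity $1/(1-s)$. Divide the states into $d$ groups of size $K$, and score a death in group $c$ by the $c$th unit vector. All patients die. The first death in a pair contributes $\pm1/2$ with equal probability to the corresponding component of $U_1$, and $1/4$ to its variance estimate. The second death contributes nothing. Thus $\hat V_1=V_1=(K/4)I$, and the first coordinate of $G_1$ is a normalised sum of $K$ independent signs. It has an atom of mass
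\[
2^{-K}\binom K{\lfloor K/2\rfloor}\ge\frac1{2\sqrt K}=\frac1{4\sqrt{v_1}} .
\]
The corresponding hyperplane is convex and has Gaussian measure zero.

(ii) Take initial states $0,1,\dots,K$, each with death intensity $1$. Stage 1 has $n$ pairs in state $0$ and one pair in every other initial state. Call a state $k\ge1$ \emph{selected} if its treated patient dies before time $1/2$ and its control patient survives to time $1$. The number of selected states is binomial with parameters $K$ and $(1-e^{-1/2})e^{-1}$. Stage 2 recruits $n$ new pairs in state $0$ and one new pair in each selected state.

The contribution of one state to the unnormalised pooled statistic can be written as
\[
\sum_i\big(Z_i-\tfrac12\big)\big(\ind\{\tau_i\le1\}-\hat\Lambda(\tau_i\wedge1)\big).
\]
Here $i$ runs over the patients recruited in that state so far, $\tau_i$ is the time of death, and $\hat\Lambda$ is their Nelson--Aalen estimator.

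Consider a selected state whose first treated patient died at time $\tau<1/2$. Its contribution at the first analysis is $1/2$. At the second analysis the old pair contributes $\frac12+\frac12(\hat\Lambda(1)-\hat\Lambda(\tau))$. The contribution of the new pair has conditional mean zero, by symmetry between its two members. Each death raises $\hat\Lambda$ by at least $1/4$. Given the interim data, the increment in this state therefore has mean at least
\[
\tfrac12\cdot\tfrac14\cdot2\,(e^{-1/2}-e^{-1})>0 .
\]
These increments are bounded and conditionally independent, and states $k\ge1$ that are not selected have increment zero. Hence, for some $c>0$, the states $k\ge1$ together contribute at least $cK$ with probability tending to one. At each analysis, the contribution of state $0$ has mean zero and variance at most $n$. The total pooled increment is thus at least $cK/2$ with probability tending to one.

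The increment of the variance estimate is non-negative in each selected state. Indeed, the term of the old death can only fall from $1/4$ to $2/9$. This happens when exactly one new patient dies before $\tau$, and that death adds $1/4$. By the law of large numbers, the increment in state $0$ is $n(1-e^{-1})/2+o_{\Prob}(n)$. The total increment of the variance estimate therefore lies in $(0,2n]$ with probability tending to one.

It follows that the second-stage $\chi^2$ statistic is at least $c^2K^2/(8n)$ with probability tending to one, so its $p$-value tends to zero in probability. State $0$ alone makes $v_1$ and $v_2$ at least a positive multiple of $n$. The first-stage statistic equals ours, so its $p$-value is asymptotically uniform by Theorem \ref{thm:main}. Since $\alpha_2$ is non-increasing and positive on $(\alpha_1,1)$, the test based on pooled increments rejects with probability tending to one. The assertion for \eqref{eq:p} follows from the two bounds in Corollary \ref{cor:level}.
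\end{proof}

Part (ii) does not contradict the theorem of \cite{Danzer}, which assumes a fixed model and design. It shows that the bound \eqref{eq:null} fails for the pooled increments.

\end{document}
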